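# A Sharp Threshold for the Hardness of the Maximum Lot Grouping Problem on Grids

Claude

*Autonomous unpublished manuscript*

We study the grouping of orders into lots when the specifications form a rectangular grid. Each node holds between $0$ and $B$ units. A lot consists of exactly $\lambda$ units, taken from nodes at pairwise distance at most $d$. For all fixed $d$, $\lambda$ and $B$, we determine the complexity of maximizing the number of lots. Put $\tau(1)=3/2$ and $\tau(d)=\lceil (d+1)^2/2\rceil$ for $d\ge2$. The problem is NP-hard if $3\le\lambda\le\tau(d)B$, and it is polynomially solvable otherwise. We also consider whether $\lfloor W/\lambda\rfloor$ lots can be made from a total weight $W$. For this question the same threshold is exact when $d=1$, and its leading term is correct as $d$ grows. Both NP-completeness theorems of Hwang (2003) are shown to hold on rectangular grids with their original parameters, which answers his open question on grids.

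**Keywords:** lot grouping, NP-complete, grid, complexity threshold, 3-dimensional matching

## 1. Introduction

A plant that receives many small orders has to combine similar ones to fill its production lots. In slab making, orders are classified by width and thickness. The classes form a rectangular table, and two classes may share a lot if their rectilinear distance in the table is small. Some classes may be empty.

Hwang (2003) modelled this situation by a graph with node weights $w(v)$, a lot size $\lambda$ and a distance limit $d$. He asked whether $\lfloor\sum_v w(v)/\lambda\rfloor$ lots can be made, and showed that this question is NP-complete on bipartite graphs in two cases:

- $d=2$, $\lambda=3$, with weights $0$ or $1$;
- $d=1$, $\lambda=3$, with weights $1$, $2$ or $3$.

The graphs in his reductions are not the tables of the application, and he left the grid with $d=1$ open. A related model on general graphs was studied by Hwang & Chang (2005).

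Some cases on grids follow from work on packing and tiling. Partition into three-node paths is NP-complete on induced subgraphs of the grid (van Bevern et al., 2017). Giving the nodes of such a subgraph weight $2$ and all other nodes weight $0$ proves hardness for $d=1$, $\lambda=3$. For $d\ge2$, the case $\lambda=3$ follows by rescaling from the hardness of tiling with L-trominoes (Moore & Robson, 2001). The case $\lambda=4$ follows in the same way from the hardness of packing $2\times2$ squares (Fowler et al., 1981; Berman et al., 1990; see also Abrahamsen & Stade, 2024). We know of no earlier result that says how large the lots can be before the problem becomes easy.

In this paper we find that boundary for every fixed $d$ and every fixed bound $B$ on the weights, with zero weights allowed. The maximization problem on rectangular grids is NP-hard when

$$3\le\lambda\le\tau(d)B,\qquad \tau(1)=\tfrac32,\qquad \tau(d)=\left\lceil\tfrac{(d+1)^2}{2}\right\rceil\quad(d\ge2),$$

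and it is polynomial in all other cases (Theorem 6). For $d\ge2$, the number $\tau(d)B$ is the largest size that a lot can have, so hardness persists for as long as lots exist.

Hwang's question about $\lfloor\sum_v w(v)/\lambda\rfloor$ lots is more restrictive. We prove it NP-complete on rectangular grids throughout the above range when $d=1$, and for $3\le\lambda\le(2+\lceil(d-3)^2/2\rceil)B$ when $d\ge4$ (Theorem 2). For $d=1$ and $\lambda=3$, it stays NP-complete when every node of the rectangle has weight $1$, $2$ or $3$ (Corollary 5).

Section 2 defines the problems and gives a lemma that turns small tiles into large lots. Section 3 contains the complexity results, and Section 4 concludes.

## 2. Problem Definition

We use the following notation.

- $d,\lambda,B$: fixed positive integers, namely the distance limit, the lot size and the weight bound.
- $G=(V,E)$: a rectangular grid. The set $V$ is a product of two integer intervals, and the distance in $G$ is the rectilinear distance.
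- $w(v)\in\{0,\dots,B\}$: the weight of node $v$. The input lists the weight of every node.
- A *lot*: a function from $V$ to the nonnegative integers whose values sum to $\lambda$ and whose support has diameter at most $d$.
- A *grouping*: a multiset of lots that together take at most $w(v)$ from each node $v$. It is *complete* if it uses all the weight.

The problem $\mathrm{MAX}(d,\lambda,B)$ asks, given $G$, $w$ and an integer $K$, whether there is a grouping with $K$ lots. The problem $\mathrm{FULL}(d,\lambda,B)$ is the special case $K=\lfloor\sum_v w(v)/\lambda\rfloor$. Both are in NP. To specify an instance, we give the positive weights within a region of $\mathbb Z^2$ of polynomial size. We then enclose the region in a rectangle and give the other nodes weight zero.

For $d\ge2$ we mostly use the rotated coordinates $(u,v)=(x+y,x-y)$. The nodes then lie in

$$L=\{(u,v)\in\mathbb Z^2: u\equiv v \pmod 2\},$$

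and the distance is $\max(|\Delta u|,|\Delta v|)$. A point of $L$ is *even* or *odd* according to the parity of its coordinates. A *window* is a set $L\cap([a,a+d]\times[b,b+d])$ with $a,b\in\mathbb Z$. A set has diameter at most $d$ if and only if it lies in a window. A window has at most $\lceil(d+1)^2/2\rceil$ points.

We next divide $L$ into boxes. Let $d\ge2$, let $D$ be the least even integer greater than $d$, and let $r\in\{2,3\}$ satisfy $2r\le D$. Define an increasing sequence of even integers by

$$X(qr+s)=qD+2s\qquad(q\in\mathbb Z,\ 0\le s<r).$$

Thus $X(i+r)=X(i)+D$. We call a pair $(i,j)\in\mathbb Z^2$ a *cell*. Its *box* is

$$C(i,j)=\{(u,v)\in L:\ X(i)\le u<X(i+1),\ X(j)\le v<X(j+1)\},$$

except that for even $d$ we delete the points with $u=X(i+1)-1$ or $v=X(j+1)-1$. The box contains its *corner* $(X(i),X(j))$.

The *colour* of a cell is its residue modulo $r$. Let $P=\{0,1\}^2$ if $r=2$, and let $P=\{(0,0),(1,1),(2,2)\}$ if $r=3$. A *tile* is a set of cells that lies in an $r\times r$ square of cells and consists of one cell of each colour in $P$. For $r=2$, the tiles are the $2\times2$ blocks.

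Put $N=\sum_{(i,j)\in P}|C(i,j)|$. Counting points gives

$$
\begin{array}{ll}
N=(d+1)^2/2 & \text{if } r=2 \text{ and } d \text{ is odd},\\
N\ge(d/2+1)^2 & \text{if } r=2 \text{ and } d \text{ is even},\\
N\ge 2+\lceil(d-3)^2/2\rceil & \text{if } r=3.
\end{array}\tag{1}
$$

The second line counts only the even points. In the third line, $C(2,2)$ is the part of $L$ in a square of $(d-3)^2$ integer points with an even corner, and the other two boxes are nonempty.

The following lemma uses a periodic pattern in which no window sees the same residue twice. Such patterns are familiar from interleaving schemes (Blaum et al., 1998).

**Lemma 1**

Suppose that $|P|\le\lambda\le NB$, and let $R$ be a finite set of cells with colours in $P$. We can put weights at most $B$ on the boxes of $R$ so that the maximum number of lots equals the maximum number of disjoint tiles in $R$. If $R$ has $t$ cells of each colour in $P$, the total weight is $t\lambda$.

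**Proof.**

Distribute $\lambda$ units over the boxes $C(i,j)$ with $(i,j)\in P$. Put at most $B$ units on each point and at least one on each corner. Extend this distribution with period $D$ in both coordinates to a function $f$ on $L$. Let $w=f$ on the boxes of $R$, and let $w=0$ elsewhere. The statement on the total weight is immediate.

The boxes of a tile have total weight $\lambda$. They lie in a window, because their coordinates span at most $D-1=d$ for odd $d$ and at most $D-2=d$ for even $d$. Hence disjoint tiles give the same number of lots.

Conversely, a window contains at most one point of each residue class modulo $D$, and the values of $f$ on these classes sum to $\lambda$. So a lot must take the entire weight of one point from every class on which $f$ is positive. In particular, it exhausts the corners of $|P|$ cells of $R$, one of each colour in $P$. Since $|i-i'|\ge r$ implies $|X(i)-X(i')|\ge D>d$, these cells form a tile. No corner is exhausted by two lots, so the tiles of different lots are disjoint. ∎

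## 3. The Hardness of Maximum Lot Grouping on Grids

We begin with the question of making $\lfloor\sum_v w(v)/\lambda\rfloor$ lots. In each reduction for it, the total weight is a multiple of $\lambda$. The question is then whether a complete grouping exists.

**Theorem 2**

$\mathrm{FULL}(d,\lambda,B)$ is NP-complete in each of the following cases:

(a) $d\ge1$ and $3\le\lambda\le 3B/2$;

(b) $d\ge4$ and $3\le\lambda\le(2+\lceil(d-3)^2/2\rceil)B$;

(c) $d\ge2$, $\lambda=3$ and $B\ge1$.

Parts (a) and (b) use the following problem, which is NP-complete (Dyer & Frieze, 1986).

**Planar 3-Dimensional Matching**

*Instance:* Disjoint sets $A_1,A_2,A_3$ of size $n$ and a family $F\subseteq A_1\times A_2\times A_3$. Each element lies in two or three triples, and the incidence graph of elements and triples is planar.

*Question:* Is there a matching, that is, a subfamily of $F$ that covers each element exactly once?

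A planar graph of maximum degree three can be drawn in polynomial time in a grid of polynomial size, with its edges as internally disjoint rectilinear paths (Valiant, 1981). Draw the incidence graph in this way. An element of $A_k$ and the paths that end at it are said to have *type* $k$.

Refine the grid by a constant factor and reroute the paths in a small square around each triple. We arrange that the path of type 1 leaves the triple to the left, the path of type 3 leaves to the right, and the path of type 2 leaves vertically. Both cyclic orders of the three paths can be realized, since the last one may go up or down.

Now multiply all coordinates by 60, and translate the elements and paths of type $k$ by $(k-2,0)$. A triple at position $t$ becomes three consecutive points $t-(1,0)$, $t$, $t+(1,0)$, each of which starts one path. We call these three points a *junction*. The set of all integer points on the paths is the *skeleton*.

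Fix $h\in\{2,3\}$. A point $(x,y)$ on a path of type $k$ is a *joint* if $x\equiv k-2\pmod h$ and $y$ is even. Elements, bends and junction points are all joints. The points strictly between two consecutive joints of a path form a *link*. A horizontal link has $h-1$ points, and a vertical link has one. Each path has as many links as it has joints other than its element. Hence, if there are $\ell_k$ links of type $k$, there are $\ell_k+n$ joints of type $k$. Put $\ell=\ell_1+\ell_2+\ell_3$.

A *selection* lets each link pick one of its two end joints, so that no joint is picked twice and the unpicked joints form a union of junctions. The links act as two-state wires, a standard device in planar reductions (see, for example, Moore & Robson, 2001).

**Lemma 3**

A selection exists if and only if $F$ contains a matching.

**Proof.**

In a selection, each inner joint of a path is picked by exactly one of its two links. So the links of a path all point towards its element or all point towards its junction. The three joints of a junction are all picked or all unpicked, so its three paths behave alike. Each element is picked exactly once. Therefore the triples with unpicked junctions form a matching.

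Conversely, given a matching, direct the paths of its triples towards their elements and all other paths towards their junctions. This is a selection. ∎

For part (b) we turn the skeleton into a set of cells. Take $h=3$, and replace the point $(x,y)$ of each vertical link by the two points $(x\pm\frac12,y)$. Every link now consists of two consecutive points of a row. The map

$$(x,y)\mapsto(i,j)=\left(x+\tfrac{3y}{2},\ x-\tfrac{3y}{2}\right)$$

sends the resulting points injectively to a set $R$ of cells with $i\equiv j\pmod3$. We identify the points with their images and consider tiles for $r=3$.

Three such points form a tile exactly when every pair satisfies $|\Delta x|+\frac32|\Delta y|\le2$. So there are two kinds of tile:

- three consecutive points of a row;
- two consecutive points of a row, together with the point midway between them in an adjacent row.

In particular, a junction is a tile, and so is a link together with either of its end joints.

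**Lemma 4**

The set $R$ has $\ell+n$ cells of each colour in $P$. It can be partitioned into tiles if and only if a selection exists.

**Proof.**

A joint of type $k$ has $i\equiv x\equiv k-2\pmod3$. The two cells of a link of type $k$ complete such a joint to a tile, so they have the other two colours. Hence the colour of the joints of type $k$ occurs $(\ell_k+n)+(\ell-\ell_k)=\ell+n$ times.

A selection clearly gives a partition into tiles. Conversely, suppose that a partition is given. Call a link *split* if its two cells lie in different tiles.

Suppose that a vertical link $(x\pm\frac12,y)$ is split. Its row has no other cells nearby. So each of its cells forms a tile with two consecutive cells of row $y-1$ or row $y+1$, and one of these two is the joint with first coordinate $x$. At most one of the joints $(x,y\pm1)$ lies on a horizontal segment of the skeleton. Both tiles must then contain that joint, which is impossible. Hence each vertical link forms a tile with one of its end joints.

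The odd rows contain only vertical links. Every other tile therefore consists of three consecutive cells of a horizontal segment. A maximal horizontal segment contains at most one junction. Indeed, a junction has type 3 on its right and type 1 on its left, and the type does not change between junctions.

Suppose that a horizontal link is split. Its segment has no junction on one side of it, say the right. Take the rightmost split link of this segment. Its right cell forms a tile with the next joint and the left cell of the next link. That link is then split too, a contradiction.

Thus every link forms a tile with one of its end joints. Each remaining tile consists of three consecutive joints and so is a junction. This is a selection. ∎

**Proof of Theorem 2**

(a) First let $d=1$, and take $h=2$. Write $\lambda=a_1+a_2+a_3$ with each $a_k\in\{\lfloor\lambda/3\rfloor,\lceil\lambda/3\rceil\}$. Give weight $a_k$ to each link of type $k$ and weight $\lambda-a_k$ to each joint of type $k$. These weights are positive, less than $\lambda$, and at most $\lceil2\lambda/3\rceil\le B$. The total weight is $(\ell+2n)\lambda$. The junction plays the role of the triple gadget in Hwang's Theorem 4.

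Given a selection, make one lot from each link and the joint that it picks. Make two lots from each unpicked junction: its middle joint gives $a_1$ units to the left joint and $a_3$ units to the right joint. This uses $a_1+a_3=\lambda-a_2$ units of the middle joint, so the grouping is complete.

Conversely, take a complete grouping. Each lot uses two adjacent nodes. A lot that uses a link of type $k$ must exhaust both the link and one of its end joints, since their weights sum to $\lambda$. Let the link pick that joint. The unpicked joints must be grouped among themselves, and two joints are adjacent only within a junction. One joint of a junction has weight $\lambda-a_k$, and two joints have total weight $\lambda+a_k$ for some $k$. Neither number is a multiple of $\lambda$. Hence the unpicked joints form whole junctions, and we have a selection. Lemma 3 completes the case $d=1$.

For $d>1$, multiply all coordinates by $d$. Two distinct nodes of positive weight are then within distance $d$ exactly when they were adjacent before.

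(b) Apply Lemma 1 with $r=3$ to the set $R$ of Lemma 4. This is allowed by (1). The total weight is $(\ell+n)\lambda$, so a complete grouping exists if and only if $R$ contains $\ell+n$ disjoint tiles. Such tiles partition $R$. By Lemmas 3 and 4, they exist if and only if $F$ contains a matching.

(c) For $d\ge4$ this is contained in (b). Let $d\in\{2,3\}$. It is NP-complete to decide whether a given finite set of cells can be tiled by L-trominoes, with rotations allowed (Moore & Robson, 2001). We may assume that the number of cells is divisible by three. Give weight one to the point $(2i,2j)\in L$ for each cell $(i,j)$ of the set. Three of these points lie in a window exactly when their cells lie in a $2\times2$ block, that is, form an L-tromino. So complete groupings correspond to tilings. ∎

Part (c) puts the first of Hwang's two cases on a rectangular grid. For the second case, we must replace the zero weights in part (a) by positive ones.

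**Corollary 5**

For $d=1$ and $\lambda=3$, deciding whether $\lfloor\sum_v w(v)/3\rfloor$ lots can be made is NP-complete on rectangular grids in which every node has weight $1$, $2$ or $3$.

**Proof.**

Use the instance of part (a), in which joints have weight 2 and links have weight 1. Enclose it in a rectangle with a margin of three nodes.

Call a node a *guard* if it lies outside the skeleton and is adjacent to a joint. Each guard $g$ is adjacent to exactly one joint $s$. We assign to $g$ the adjacent node $2g-s$ as its *partner*, with one exception in each concave corner of the skeleton. To describe the exceptions, translate and reflect so that the corner is at the origin and its arms run along the positive axes. If the corner is at a junction, the horizontal arm is the one that contains another junction point.

- At a bend or an element, the guards in the quadrant are $(2,1),(4,1),\dots$ and $(1,2),(1,4),\dots$. Give $(1,2)$ the partner $(1,1)$.
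- At a junction, the guards in the quadrant are $(1,1),(3,1),\dots$ and $(1,2),(1,4),\dots$. Give $(1,1)$ the partner $(2,1)$.

The partners are now distinct, lie outside the skeleton, and are not guards. Give weight 2 to the guards, weight 1 to the partners, and weight 3 to all remaining nodes outside the skeleton. A selection gives a complete grouping as before: each guard forms a lot with its partner, and each node of weight 3 forms a lot alone.

Conversely, take a complete grouping, and join two nodes whenever some lot uses both. A component with $t$ nodes uses at least $t-1$ lots. Its *deficit* $\sum(3-w(v))$ is therefore at most 3. The deficit is also a nonnegative multiple of 3, so it equals 0 or 3.

Hence the component of a partner consists of that partner, one node of weight 2, and possibly nodes of weight 3. The node of weight 2 is not a joint, because every neighbour of a joint is a joint, a link or a guard. So it is a guard. There are equally many guards and partners, so these components contain all the guards.

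In the same way, the component of a link contains exactly one further node of weight less than 3, which must be a joint. The link is the only possible neighbour of this joint in the component. Let the link pick it. Every other joint lies in a component that consists of three joints, and thus of a junction. We obtain a selection, and Lemma 3 applies. ∎

We now turn to the maximization problem, for which the classification is complete.

**Theorem 6**

Let $\tau(1)=3/2$ and $\tau(d)=\lceil(d+1)^2/2\rceil$ for $d\ge2$. For all positive integers $d,\lambda,B$, the problem $\mathrm{MAX}(d,\lambda,B)$ is NP-complete if $3\le\lambda\le\tau(d)B$, and it is solvable in polynomial time otherwise.

We use two more NP-complete problems. The first is the tile salvage problem for $2\times2$ tiles (Berman et al., 1990). For the second, see Mohar (2001).

**Square Packing**

*Instance:* A subset $R$ of the cells of an explicitly given square array, and an integer $K$.

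*Question:* Does $R$ contain $K$ disjoint $2\times2$ blocks?

**Cubic Planar Independent Set**

*Instance:* A cubic planar graph $H$ and an integer $K$.

*Question:* Does $H$ have an independent set of size $K$?

Square Packing will suffice for odd $d$. For even $d$, Lemma 1 does not reach the largest lots, and we need a sparse arrangement of blocks.

Identify $z\in\mathbb Z^2$ with the block of cells $z+\{0,1\}^2$. Two distinct blocks overlap exactly when their positions differ by at most one in each coordinate. For $Z\subseteq\mathbb Z^2$, a cell is *covered* if it belongs to a block of $Z$. A block is covered if all four of its cells are.

**Lemma 7**

Fix a positive integer $d$. From a cubic planar graph $H$, we can construct in polynomial time a set $Z\subseteq\mathbb Z^2$ with polynomially bounded coordinates and an integer $e$ such that:

(i) the maximum number of disjoint blocks in $Z$ is $\alpha(H)+e$, where $\alpha(H)$ is the independence number;

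(ii) every covered block outside $Z$ has both coordinates divisible by $d$;

(iii) no $3\times3$ square consists entirely of covered cells.

**Proof.**

Draw $H$ with rectilinear paths as before. Add detours so that each edge has a bend, and multiply all coordinates by $10d$. Start with the set of integer points of the drawing, and delete every vertex and every bend point.

We describe the result in local coordinates. At a vertex, the remaining points are $(\pm t,0)$ and $(0,t)$ for $t\ge1$. The block $(0,1)$ overlaps exactly the blocks $(-1,0)$, $(1,0)$ and $(0,2)$, and these three are pairwise disjoint. At a bend, the remaining points are $(t,0)$ and $(0,t)$ for $t\ge1$, and the blocks $(1,0)$ and $(0,1)$ overlap. Hence the overlap graph is a subdivision of $H$.

At a bend we may further replace $(1,0)$ and $(0,1)$ by the single point $(1,1)$. This shortens the corresponding path by one. Do so at one bend of an edge whenever it is needed to make the number of subdividing nodes on that edge even. Let $Z$ be the resulting set, and let $2e$ be the total number of subdividing nodes. Subdividing an edge twice raises the independence number by exactly one (Poljak, 1974). This proves (i).

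For (ii), let $z\notin Z$ be a covered block. Each of the four closed quadrants at $z$ then contains a point of $Z$ that differs from $z$ by at most one in each coordinate. In any of the local coordinate systems above, we thus have nearby points $p,q\in Z$ with $p\le z\le q$ coordinatewise.

Along a straight stretch, or near a bend of either kind, two distinct comparable points of $Z$ lie on the same arm. All points between them belong to $Z$, so $z$ cannot be located there. Near a vertex, the same argument excludes $z=(x,y)$ with $x\ge1$, and by symmetry those with $x\le-1$. If $x=0$, then $y\ge1$ would put $z$ in $Z$, while $y\le-1$ would leave no choice for $p$. So $z$ is a vertex of the drawing, which proves (ii).

A covered $3\times3$ square would give four covered blocks whose positions form a $2\times2$ square. The union of $Z$ and the vertices of the drawing contains no such four points. This proves (iii). ∎

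**Proof of Theorem 6**

*The polynomial cases.* The case $\lambda=1$ is trivial. For $\lambda=2$, replace each node $v$ by $w(v)$ copies, join two copies if their distance is at most $d$, and find a maximum matching (Micali & Vazirani, 1980). If $d\ge2$ and $\lambda>\tau(d)B$, no window holds enough weight for a lot.

Let $d=1$ and $\lambda>3B/2$. The grid has no triangles, so every lot uses the two ends of an edge. It takes at least $\lambda-B>B/2$ units from each end. Hence no node takes part in two lots. The optimum is the size of a maximum matching among the edges $\{u,v\}$ with $w(u)+w(v)\ge\lambda$.

*The hard cases.* Theorem 2 covers $d=1$, and also $d\ge2$ with $\lambda=3$. So let $d\ge2$ and $\lambda\ge4$. By (1), Lemma 1 with $r=2$ gives a reduction from Square Packing in two cases:

- $d$ is odd and $\lambda\le\tau(d)B$;
- $d=2m$ and $\lambda\le(m+1)^2B$.

Since $\tau(2m)=(m+1)^2+m^2$, it remains to treat

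$$d=2m,\qquad \lambda=(m+1)^2B+\rho,\qquad 1\le\rho\le m^2B .$$

Define a function $f$ on $L$ as follows. On even points, let $f=B$. The odd points fall into $m^2$ residue classes modulo $d$. Give these classes values in $\{0,\dots,B\}$ that sum to $\rho$, with $f(1,1)\ge1$.

Let $Z$ be given by Lemma 7, and use the sequence $X$ and the boxes for $r=2$, where $D=d+2$. For a block $z=(i,j)$, let $Q_z$ be the window with lower left corner $(X(i),X(j))$. Put

$$U=\bigcup_{z\in Z}Q_z,\qquad w=f\text{ on }U,\qquad w=0\text{ elsewhere}.$$

We record three properties of $U$.

1. An even point is in $U$ exactly when it lies in the box of a covered cell.
2. If an odd point $(u,v)$ is in $U$, then so are the four even points $(u\pm1,v\pm1)$.
3. For any block $z=(i,j)$, the odd point $c_z=(X(i+1)-1,\,X(j+1)-1)$ lies in $Q_z$ and in no other $Q_{z'}$.

All three follow because $Q_z$ is the part of $L$ in $[X(i),X(i+2)-2]\times[X(j),X(j+2)-2]$.

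Each $Q_z$ with $z\in Z$ has weight $\lambda$, and disjoint blocks have disjoint windows. So there is a grouping with $\alpha(H)+e$ lots.

For the converse, take a lot, and let $Q$ be a window containing it, with lower left corner $(a,b)$. We have $\lambda\le w(Q)\le f(Q)$. There are three cases.

*Exactly one of $a,b$ is even.* The window has $m(m+1)$ even points. Its odd points consist of one full period and $m$ more points. Thus

$$f(Q)\le m(m+1)B+\rho+mB=\lambda-B,$$

which is impossible.

*Both $a$ and $b$ are odd.* The window has $m^2$ even points. Its odd points consist of one full period and the $2m+1$ points of its top row and right column. Thus

$$f(Q)\le m^2B+\rho+(2m+1)B=\lambda .$$

Equality must hold. So $w=f$ on $Q$, and $f=B$ on the top row and right column. By periodicity, $f=B$ on the bottom row and left column as well. Hence $U$ contains all the even points of $Q$ and all the odd points on its boundary. By property 2, it contains every even point of

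$$[a-1,\,a-1+D]\times[b-1,\,b-1+D].$$

These points meet the boxes of a $3\times3$ square of cells. By property 1, this contradicts (iii).

*Both $a$ and $b$ are even.* Here $f(Q)=\lambda$. So $w=f$ on $Q$, and the lot exhausts $Q$. The interval $[a,a+d]$ contains exactly two terms $X(i),X(i+1)$ of the sequence $X$. Likewise, $[b,b+d]$ contains exactly $X(j),X(j+1)$. The lot therefore exhausts the corners of the four cells of the block $z=(i,j)$, and this block is covered. Also $c_z\in Q$.

Suppose that $z\notin Z$. By (ii), $i$ and $j$ are multiples of $d$. Since $X(1)=2$ and $X(k+d)-X(k)=mD=(m+1)d$ for all $k$, we get $c_z\equiv(1,1)\pmod d$. Thus $f(c_z)>0$. But $w(c_z)=0$ by property 3, contradicting $w=f$ on $Q$. Hence $z\in Z$.

Every lot thus exhausts the four corners belonging to a block of $Z$. Different lots give disjoint blocks. By (i), the maximum number of lots is exactly $\alpha(H)+e$, which completes the reduction from Cubic Planar Independent Set. ∎

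## 4. Conclusion

We have classified maximum lot grouping on rectangular grids for every fixed distance limit $d$, lot size $\lambda$ and weight range $\{0,\dots,B\}$. The problem is NP-hard for $3\le\lambda\le\tau(d)B$ and polynomial otherwise. For example, the parameters $d=2$ and $\lambda=5$ of Hwang's slab making illustration give a hard problem even with weights $0$ and $1$.

For the question of making $\lfloor\sum_v w(v)/\lambda\rfloor$ lots, Theorems 2 and 6 give the exact threshold when $d=1$. For $d\ge4$, they leave undecided a range of $O(dB)$ lot sizes, just below $\tau(d)B\approx d^2B/2$. For $d=2$ and $d=3$, they leave undecided the range $\max(3,3B/2)<\lambda\le\tau(d)B$.

The two problems do differ at the top of this range. If $d$ is even and $\lambda=\tau(d)B$, every lot exhausts a translate of one fixed diamond. In $\mathrm{FULL}$, fewer than $\lambda$ units are left over. We can therefore try every possible leftover and test the rest by a greedy scan, in polynomial time. The exact boundary for $\mathrm{FULL}$ with $d\ge2$ remains open. It would also be useful to extend Corollary 5 to a full classification for strictly positive weights.
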